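# Cluster sets of M-estimators in Lipschitz autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider M-estimators with a convex loss in a geometrically ergodic autoregressive model whose autoregression function is Lipschitz in the parameter but need not be differentiable. Under moment and identifiability conditions, an integral test determines the almost sure cluster set of the estimation error, normalized as in the law of the iterated logarithm. The sets which arise in this class are exactly the compact star-shaped sets $K$ with $B\subset K\subset 2B$ for some star body $B$ having a Lipschitz gauge. The iterated logarithm constant for the error of the fitted function lies between its classical value and twice that value, and both bounds are attained.

*AMS subject classifications:* primary 62M10; secondary 60F15, 62F12

*Keywords:* Nonlinear autoregressive model; M-estimators; Law of the iterated logarithm; Cluster set; Nearest point projection

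## 1. Introduction

The aim of this paper is to describe all almost sure limit points of the normalized error of an M-estimator when the autoregression function is only Lipschitz in the parameter. For such models Liebscher [12] obtained the strong rate $O((\ln n/n)^{1/2})$. He reached the rate of the law of the iterated logarithm (LIL) by adding piecewise differentiability. In a differentiable model the LIL also has a shape: the limit points fill an ellipsoid. We ask what replaces this ellipsoid under a Lipschitz condition alone, and which shapes are possible.

Section 2 answers both questions for convex losses and geometrically ergodic processes with more than four moments. We use an identifiability condition which is stronger than the growth condition of [12]. Theorem 2.1 identifies the cluster set, and Theorem 2.2 characterizes the sets which occur. For example, in dimension at least two, a ball with a radial needle attached occurs if and only if the needle ends within twice the radius from the centre. The proofs are given in Section 4.

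Iterated logarithm laws for smooth conditional least squares problems go back to Klimko and Nelson [11]. For M-estimators based on independent data we refer to Arcones [1] and He and Wang [10]. Weak limits in nonsmooth models are usually derived from a tangent cone, see Chernoff [4] and Geyer [9], but a Lipschitz model need not have such a cone. Upper bounds of iterated logarithm order can be obtained by chaining, as Gassiat and van Handel [8] did for likelihood ratios. Our preliminary rate bound is of this kind. We do not know of an earlier description of the cluster set for models without a tangent cone.

The closest analogue of Theorem 2.2 is due to Einmahl [7]. He showed that the cluster sets in a generalized LIL for sums of planar random vectors are, up to normalization, all closed symmetric star-shaped sets. Our sets need not be symmetric, and they obey an additional restriction involving the factor 2. Series tests related to ours govern the LIL along subsequences, see Weber [14].

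Section 3 treats continuous threshold models and an AR(2) model whose coefficients lie on a spiral.

## 2. Main results

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary sequence with

$$X_t=g(\tilde X_{t-1}\mid\theta_0)+\varepsilon_t,\qquad \tilde X_t=(X_t,\dots,X_{t-p+1})^\top .\tag{2.1}$$

The $\varepsilon_t$ are i.i.d., and $\varepsilon_t$ is independent of $\mathcal F_{t-1}=\sigma(X_j:j<t)$. The function $g$ is measurable, and $\theta_0$ is an inner point of a compact set $\Theta\subset\mathbb R^q$. Let $\pi$ be the law of $\tilde X_t$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The estimator $\hat\theta_n$ is any minimizer over $\Theta$ of

$$Q_n(\theta)=\sum_{t=1}^n\rho\big(X_t-g(\tilde X_{t-1}\mid\theta)\big).$$

**Condition $\mathscr P$.** The chain $\{\tilde X_t\}$ is geometrically ergodic, $\varepsilon_t$ has a density, and $\mathbb E|\varepsilon_t|^\nu+\mathbb E|X_t|^\nu<\infty$ for some $\nu>4$.

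**Condition $\mathscr R$.** The function $\rho$ is convex, and its right derivative $\psi$ satisfies $|\psi(x)|\le C(1+|x|)$. For some $\alpha>0$,

$$m(x):=\mathbb E\big(\rho(\varepsilon_t-x)-\rho(\varepsilon_t)\big)=\tfrac12\alpha x^2+o(x^2)\quad(x\to0).$$

Moreover, $\sigma^2:=\alpha^{-2}\,\mathbb E\psi(\varepsilon_t)^2>0$.

This covers least squares with centred errors. It also covers least absolute deviations if the errors have median zero and their density is continuous and positive at zero.

**Condition $\mathscr L$.** $|g(x\mid\theta)-g(x\mid\theta')|\le L_g(1+|x|)\,|\theta-\theta'|$ for all $x\in\mathbb R^p$ and $\theta,\theta'\in\Theta$.

The model, viewed from $\theta_0$ at scale $r>0$, is given by

$$h^r_u=r^{-1}\big(g(\cdot\mid\theta_0+ru)-g(\cdot\mid\theta_0)\big),\qquad \mathcal M^r=\{h^r_u:\theta_0+ru\in\Theta\}\subset L^2(\pi).$$

**Condition $\mathscr I$.** (i) $\|g(\cdot\mid\theta)-g(\cdot\mid\theta_0)\|>0$ for $\theta\ne\theta_0$.

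(ii) For every $\eta\in(0,1]$,

$$\liminf_{r\to0}\ \inf\{\|h^r_u-h^r_v\|:\ |u|,|v|\le1,\ |u-v|\ge\eta\}>0 .$$

Part (ii) says that the model remains identifiable under magnification. It holds if $\|g(\cdot\mid\theta)-g(\cdot\mid\theta')\|\ge \mathrm{const}\cdot|\theta-\theta'|$ near $\theta_0$. Some condition of this kind is needed: for $g(x\mid\theta)=|\theta|x$ and $\theta_0=0$, the cluster set depends on which minimizer is chosen.

For $\delta>0$ define

$$c_\delta(u,r)=\min\big\{\|z\|:\ z\in L^2(\pi),\ \|z-h^r_u\|^2\le\operatorname{dist}(z,\mathcal M^r)^2+\delta\big\}.$$

The constraint defines a closed convex set containing $h^r_u$, so the minimum exists. Thus $c_\delta(u,r)$ is the size of the smallest disturbance $z$ for which $u$ is almost the best fit. We put

$$K_g=\Big\{u\in\mathbb R^q:\ \int^\infty s^{-c_\delta(u,e^{-s})^2}\,ds=\infty\ \text{ for every }\delta>0\Big\}\tag{2.2}$$

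and

$$a_n=\sigma\sqrt{\frac{2\ln\ln n}{n}},\qquad \hat u_n=\frac{\hat\theta_n-\theta_0}{a_n}.$$

**Theorem 2.1.** *Assume Conditions $\mathscr P,\mathscr R,\mathscr L$ and $\mathscr I$. Then, almost surely, the sequence $\{\hat u_n\}$ is bounded and its set of limit points is $K_g$.*

A set $K$ is *star-shaped* if $tK\subset K$ for $0\le t\le1$. A *Lipschitz star body* is a set $B=\{u:N(u)\le1\}$, where the gauge $N$ is Lipschitz, positively homogeneous and positive away from the origin.

**Theorem 2.2.** *Fix a process $X_t=g_0(\tilde X_{t-1})+\varepsilon_t$ and a loss $\rho$ satisfying Conditions $\mathscr P$ and $\mathscr R$. For $K\subset\mathbb R^q$ the following are equivalent.*

*(a) There is a family $g$ with $g(\cdot\mid\theta_0)=g_0$, satisfying Conditions $\mathscr L$ and $\mathscr I$, for which $K$ is almost surely the set of limit points of $\{\hat u_n\}$.*

*(b) $K$ is compact and star-shaped, and $B\subset K\subset2B$ for some Lipschitz star body $B$.*

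*If (b) holds with $K\subset\lambda B$ for some $\lambda<2$, the family can be chosen so that $\|g(\cdot\mid\theta)-g(\cdot\mid\theta')\|\ge\mathrm{const}\cdot|\theta-\theta'|$ on $\Theta$.*

For $q\ge2$, let $K$ be the union of the closed unit ball and a segment $[0,w]$. A star body is the closure of its interior, so any $B\subset K$ lies in the ball. Hence $K$ is a cluster set if and only if $|w|\le2$. More generally, any closed set of directions may carry needles of length 2. We do not decide which of the borderline sets with $\lambda=2$ can be realized under the two-sided Lipschitz bound.

The factor 2 also appears in the error of the fitted function.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1,*

$$1\le\limsup_{n\to\infty}a_n^{-1}\,\|g(\cdot\mid\hat\theta_n)-g(\cdot\mid\theta_0)\|\le2\quad a.s.$$

*For every $q$, each bound is attained by some family satisfying these assumptions.*

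If the model has a tangent cone, no needles appear.

**Corollary 2.2.** *Assume Conditions $\mathscr P,\mathscr R,\mathscr L$ and $\mathscr I$(i). Suppose that, for every $u$, $h^r_u\to\dot h_u$ in $L^2(\pi)$ as $r\downarrow0$, and that $u\mapsto\dot h_u$ is injective. Then Condition $\mathscr I$ holds and $K_g=\{u:\|\dot h_u\|\le1\}$.*

When $\dot h_u=u^\top\nabla g(\cdot\mid\theta_0)$, this is the ellipsoid $\{u^\top\Gamma u\le1\}$ with $\Gamma=\int\nabla g\,\nabla g^\top d\pi$. By the theorems of Rademacher and Fubini, a given Lipschitz family has such a derivative at Lebesgue-almost every $\theta_0$. Thus, within one family, the other shapes are confined to a null set of true parameters.

## 3. Threshold and spiral models

We begin with the continuous threshold model of [12, Section 3],

$$g(y\mid\theta)=\beta_0+\sum_{i=1}^p\beta_iy_i+\sum_{j=1}^Jb_j(y_d-\vartheta_j)_+,$$

where $\vartheta_1<\dots<\vartheta_J$ throughout $\Theta$. Asymptotic normality of least squares in the case of one threshold is due to Chan and Tsay [3].

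**Corollary 3.1.** *Assume Conditions $\mathscr P$ and $\mathscr R$. Suppose that the error density is positive everywhere and that the true $b_j$ are nonzero. Then the cluster set is $\{u^\top\Gamma u\le1\}$, and $\limsup|\hat u_n|=\lambda_{\min}(\Gamma)^{-1/2}$ a.s.*

Indeed, Condition $\mathscr L$ is clear, and $\mathscr I$(i) holds because the kinks determine the parameters. The gradient has the linearly independent components $1$, $y_i$, $(y_d-\vartheta_j)_+$ and $-b_j\mathbf 1(y_d>\vartheta_j)$. So Corollary 2.2 applies. It gives the sharp constant for Corollary 3.1 of [12] under these assumptions.

Next let $p=2$, $\Theta=[-\frac12,\frac12]$, $\theta_0=0$, $g(\cdot\mid0)=0$ and

$$g(y\mid\theta)=\theta\big(y_1\cos(\omega\ln|\theta|)+y_2\sin(\omega\ln|\theta|)\big).$$

We take standard normal errors and least squares. Then $\|g(\cdot\mid\theta)\|=|\theta|$, so the expected criterion does not depend on $\omega$. The cluster set does.

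**Corollary 3.2.** *For $0\le\omega\le\frac13$ the cluster set is $[-\sqrt{1+\omega^2},\sqrt{1+\omega^2}\,]$.*

## 4. Proofs

Unless stated otherwise, the four conditions of Section 2 hold and $\theta_0=0$. We write $h_\theta=h^1_\theta$ and $A_t=L_g(1+|\tilde X_{t-1}|)$. The absolute regularity coefficients $\beta(j)$ of $\{X_t\}$ decay exponentially, see [6].

Conditions $\mathscr L$ and $\mathscr I$ and the compactness of $\Theta$ provide constants $l,L>0$ such that

$$\|h^r_u\|\ge l|u|,\qquad\|h^r_u-h^r_v\|\le L|u-v|,\qquad h^r_{tu}=t\,h^{tr}_u\quad(t>0).\tag{4.1}$$

Put

$$J^r_z(u)=\|h^r_u\|^2-2\langle z,h^r_u\rangle .$$

This is affine in $z$, and the constraint in the definition of $c_\delta$ reads $J^r_z(u)\le\inf J^r_z+\delta$.

**Lemma 4.1.** *(i) We have $\frac12(\|h^r_u\|-\sqrt\delta)\le c_\delta(u,r)\le\|h^r_u\|$ and $c_{t^2\delta}(tu,r)=t\,c_\delta(u,tr)$.*

*(ii) Given $M,\delta>0$, there is $\eta>0$ such that $c_{2\delta}(u',r')\le c_\delta(u,r)$ whenever $r$ is small, $|u|\le M$, $|u'-u|\le\eta$ and $|r'/r-1|\le\eta$.*

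*(iii) $K_g$ has property (b) of Theorem 2.2.*

*(iv) If $u\in K_g$, there are $r_j\to0$ and $z_j$ with $\|z_j\|\le1+1/j$ and $J^{r_j}_{z_j}(u)\le\inf J^{r_j}_{z_j}+1/j$.*

**Proof.** (i) Since $0\in\mathcal M^r$, an admissible $z$ satisfies $\|z-h^r_u\|\le\|z\|+\sqrt\delta$. This gives the lower bound. The choice $z=h^r_u$ gives the upper bound, and the identity follows by scaling.

(ii) Let $z$ attain $c_\delta(u,r)$, so that $\|z\|\le LM$. With $t=r/r'$ we have $\mathcal M^{r'}=t\mathcal M^r$ and $h^{r'}_{u'}=t\,h^r_{u'/t}$. Both sides of the constraint therefore change by $O(\eta)$ when $(u,r)$ is replaced by $(u',r')$.

Moving $z$ slightly towards $h^r_u$ makes the constraint strict. Hence $c_\delta$ is upper semicontinuous in $r$, and the integrand in (2.2) is measurable.

(iii) The exponents in (2.2) are bounded, so a shift of $s$ in the exponent does not affect convergence. Thus $K_g$ is star-shaped by (i), and it is closed by (ii). Define

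$$N(u)=\inf\Big\{a>0:\ \int^\infty s^{-\|h_u^{\exp(-s)}\|^2/a^2}\,ds=\infty\Big\}.$$

By (4.1), $N$ is positively homogeneous and $l|u|\le N(u)\le L|u|$. For $u\ne0$ we have $\|h^r_v\|\le\|h^r_u\|\big(1+L|u-v|/(l|u|)\big)$. Therefore $N(v)\le N(u)+(L^2/l)|u-v|$, and $B=\{N\le1\}$ is a Lipschitz star body.

The upper bound in (i) gives $\{N<1\}\subset K_g$, hence $B\subset K_g$. If $u\ne0$ and $a>2$, the lower bound in (i) gives $c_\delta(u,r)\ge\|h^r_u\|/a$ for small $\delta$. So $u\in K_g$ implies $N(u)\le2$.

(iv) Divergence in (2.2) forces $\liminf_{r\to0}c_\delta(u,r)\le1$ for every $\delta$. □

The next lemma combines an inequality of Delyon [5] with chaining.

**Lemma 4.2.** *Let $U$ be a ball with centre $\theta_*$ and radius $r$, and let $I$ be a finite interval of integers. For $\theta\in U$ let $y_t(\theta)$ be martingale differences with $|y_t(\theta)-y_t(\theta')|\le b_t|\theta-\theta'|$, where $b_t$ is adapted and square integrable. Put $T=\sum_{t\in I}\big(b_t^2+\mathbb E(b_t^2\mid\mathcal F_{t-1})\big)$. Then, for $x\ge1$ and $V>0$,*

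$$\mathbb P\Big\{\max_{j\in I}\sup_{\theta\in U}\Big|\sum_{t\in I,\,t\le j}\big(y_t(\theta)-y_t(\theta_*)\big)\Big|>C_q\,rx\sqrt V,\ T\le V\Big\}\le e^{-x^2},$$

*where $C_q$ depends only on $q$.*

**Proof.** We have $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. Indeed, the logarithm of the right side minus that of the left side vanishes at 0 and has derivative $x^3/(9+9x+3x^2)$.

Consequently, for square integrable martingale differences $y_t$ and real $\lambda$, the process

$$\exp\Big\{\lambda\sum y_t-\tfrac12\lambda^2\sum\big(y_t^2+\mathbb E(y_t^2\mid\mathcal F_{t-1})\big)\Big\}$$

is a supermartingale. For fixed $\theta,\theta'$, the maximal inequality then gives the bound $2e^{-w^2/2}$ for the probability that $T\le V$ and some partial sum of $y_t(\theta)-y_t(\theta')$ exceeds $w|\theta-\theta'|\sqrt V$ in modulus.

Take $2^{-i}r$-nets of $U$ with at most $3^q2^{iq}$ points, starting from $\{\theta_*\}$. Link each point of the $i$th net to a nearest point of the preceding one, and apply the bound to these links with $w=Cx\sqrt i$. For large $C=C(q)$ the probabilities sum to at most $e^{-x^2}$. Summing along the links proves the lemma. □

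Let

$$S_n(\theta)=\sum_{t=1}^n\psi(\varepsilon_t)h_\theta(\tilde X_{t-1}),\qquad D_n(u)=\frac{2\big(Q_n(a_nu)-Q_n(0)\big)}{\alpha na_n^2}.$$

**Lemma 4.3.** *There is a constant $M_0$ with $\limsup|\hat u_n|\le M_0$ a.s. Moreover, for every $M$,*

$$\sup_{|u|\le M}\Big|D_n(u)-\|h^{a_n}_u\|^2+\frac{S_n(a_nu)}{\alpha\sigma^2\ln\ln n}\Big|\to0\quad a.s.$$

**Proof.** Differentiating $m$ at 0 gives $\mathbb E\psi(\varepsilon_t)=0$. With $H_t=h_\theta(\tilde X_{t-1})$ we can write

$$Q_n(\theta)-Q_n(0)=-S_n(\theta)+\sum_{t=1}^nm(H_t)+R_n(\theta),$$

where $R_n$ is the sum of the martingale differences $\rho(\varepsilon_t-H_t)-\rho(\varepsilon_t)+\psi(\varepsilon_t)H_t-m(H_t)$. On $|\theta|\le r_0\le1$ these have the Lipschitz constant

$$b_t=b_t'+\mathbb E(b_t'\mid\mathcal F_{t-1}),\qquad b'_t=A_t\big(\psi(\varepsilon_t+r_0A_t)-\psi(\varepsilon_t-r_0A_t)\big).$$

Since $\psi$ is a.s. continuous at $\varepsilon_t$, dominated convergence gives $\mathbb Eb_t^2\to0$ as $r_0\to0$. The summands of $S_n$ have the Lipschitz constant $|\psi(\varepsilon_t)|A_t$.

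Apply Lemma 4.2 with $I=\{1,\dots,2^k\}$ and $x^2=3\ln k$ to the balls $|\theta|\le2^{-i}r_0$, $0\le i\le k$. The ergodic theorem controls $T$, and the error probabilities are summable. Hence, given $\eta>0$ and a sufficiently small $r_0$, almost surely for large $n$,

$$|S_n(\theta)|\le C_1na_n|\theta|,\qquad|R_n(\theta)|\le\eta\,na_n|\theta|\qquad(n^{-1}\le|\theta|\le r_0).\tag{4.2}$$

Here $C_1$ does not depend on $\eta$.

Next we show that

$$\sup_{n^{-1}\le|\theta|\le r_0}|\theta|^{-2}\Big|\frac1n\sum_{t=1}^nH_t^2-\|h_\theta\|^2\Big|\to0\quad a.s.\tag{4.3}$$

Fix $\kappa>0$ and put $n_k=\lfloor(1+\kappa)^k\rfloor$. The annulus $n_k^{-1}\le|\theta|\le r_0$ contains $O(k)$ points $\theta^*$ such that each of its points is within $\kappa|\theta^*|$ of one of them. We have $H_t^2/|\theta|^2\le A_t^2\in L^{\nu/2}$. By the covariance inequality for mixing sequences [6], the normalized average at each $\theta^*$ has variance $O(1/n_k)$.

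Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $n_k$, uniformly over these points. By the ergodic theorem for $A_t^2$, passing to general $\theta$ and $n_{k-1}\le n\le n_k$ costs $O(\kappa)$. This proves (4.3).

Condition $\mathscr R$ gives $|m(x)-\alpha x^2/2|\le x^2\omega(|x|)$ for a bounded nondecreasing function $\omega$ with $\omega(0+)=0$. Apply the ergodic theorem to $A_t^2\omega(r_0A_t)$ and decrease $r_0$ if necessary. Together with (4.2) and (4.3) this yields, almost surely for large $n$,

$$\Big|Q_n(\theta)-Q_n(0)+S_n(\theta)-\tfrac12\alpha n\|h_\theta\|^2\Big|\le\eta\,n|\theta|(|\theta|+a_n)\qquad(n^{-1}\le|\theta|\le r_0).\tag{4.4}$$

For $|\theta|<1/n$ all terms on the left are $O(1)$ by the ergodic theorem. The second assertion follows.

By [12, Theorem 2.1], $\hat\theta_n\to\theta_0$ a.s. for an ergodic process under three assumptions:

- $|\rho(x)-\rho(y)|\le C(1+|x|+|y|)|x-y|$;
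- $\varepsilon_t$ and $\sup_\theta|g(\tilde X_t\mid\theta)|$ are square integrable;
- $\theta_0$ is the unique minimizer of $\mathbb EQ_1$.

The first two follow from our conditions. The third follows from $\mathscr I$(i), since $m$ is positive away from 0. Now $Q_n(\hat\theta_n)\le Q_n(0)$, together with (4.1), (4.2) and (4.4), gives the first assertion. □

We now discretize. Fix $M\ge\max(M_0+1,4/l)$ and $\kappa\in(0,\frac12)$. Let $\mathcal U$ be a finite $\kappa$-net of the ball $\{|v|\le M\}$ which contains 0. Put

$$n_k=\lfloor(1+\kappa)^k\rfloor,\qquad r_k=a_{n_k},\qquad I_k=\{t:\kappa n_k<t\le n_k\}.$$

For $v\in\mathcal U$ define

$$\xi_k(v)=\frac{\sum_{t\in I_k}\psi(\varepsilon_t)h^{r_k}_v(\tilde X_{t-1})}{\alpha\sigma\sqrt{2|I_k|\ln k}},\qquad \hat D_k(v)=\|h^{r_k}_v\|^2-2\xi_k(v).$$

**Lemma 4.4.** *There is a constant $C_M$, not depending on $\kappa$ or $\mathcal U$, with the following property. Put $\eta=2C_M\sqrt\kappa$. Almost surely, for large $k$ and $n_{k-1}\le n\le n_k$, every $v\in\mathcal U$ with $|\hat u_n-v|\le\kappa$ satisfies*

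$$\hat D_k(v)\le\min_{\mathcal U}\hat D_k+\eta .$$

**Proof.** Since $\hat u_n$ minimizes $D_n$, it suffices to show that $|D_n(u)-\hat D_k(v)|\le C_M\sqrt\kappa$ whenever $|u|\le M$, $v\in\mathcal U$ and $|u-v|\le\kappa$. In this proof $C$ depends on $M$ but not on $\kappa$ or $\mathcal U$.

For large $k$ we have $|a_nu-r_kv|\le C\kappa r_k$ and $\big|\|h^{a_n}_u\|^2-\|h^{r_k}_v\|^2\big|\le C\kappa$. Apply Lemma 4.2 with $x^2=2\ln k$, and note that $r_k\sqrt{n_k\ln k}\sim\sqrt2\,\sigma\ln k$. Almost surely, for large $k$,

$$|S_n(a_nu)-S_n(r_kv)|\le C\kappa\ln k,\qquad|S_{n_k}(r_kv)|\le C\ln k,$$

$$|S_n(r_kv)-S_{n_k}(r_kv)|+|S_{\lfloor\kappa n_k\rfloor}(r_kv)|\le C\sqrt\kappa\,\ln k .$$

Finally, $\ln\ln n\sim\ln k$ and

$$2\xi_k(v)=(1+o(1))\,\frac{S_{n_k}(r_kv)-S_{\lfloor\kappa n_k\rfloor}(r_kv)}{\alpha\sigma^2\sqrt{1-\kappa}\,\ln k}.$$

The claim now follows from Lemma 4.3. □

**Lemma 4.5.** *Let $\eta>0$.*

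*(i) For $u\in\mathcal U$ put $d_k(u)=\inf\{\|z\|:J^{r_k}_z(u)\le\min_{\mathcal U}J^{r_k}_z+2\eta\}$. Then*

$$\mathbb P\Big\{\hat D_k(u)\le\min_{\mathcal U}\hat D_k+\eta\Big\}\le k^{-d_k(u)^2}+O(n_k^{-1/8}).$$

*(ii) Let $z_k\in L^2(\pi)$ satisfy $\sum_kk^{-\|z_k\|^2}=\infty$. Then, almost surely, $\max_{\mathcal U}|\hat D_k-J^{r_k}_{z_k}|\le\eta$ for infinitely many $k$.*

**Proof.** Let $Z_k$ be a standard normal vector in the span of $\{h^{r_k}_v:v\in\mathcal U\}$, and put $\xi^*_k(v)=\langle Z_k,h^{r_k}_v\rangle/\sqrt{2\ln k}$. The vectors $\xi_k$ and $\xi_k^*$ have the same covariance matrix. For $F$ with bounded derivatives of orders 0 to 3, we claim that

$$|\mathbb EF(\xi_k)-\mathbb EF(\xi^*_k)|\le Cn_k^{-1/8},\tag{4.5}$$

where $C$ depends on $F$ only through these bounds.

The summands of $\xi_k$ are stationary martingale differences with third moments bounded uniformly in $k$. Split $I_k$ into blocks of length $\lfloor n_k^{1/2}\rfloor$, separated by gaps of length $\lfloor n_k^{1/4}\rfloor$. The gaps and the incomplete block contribute $O(n_k^{-1/8})$ in $L^2$.

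By Berbee's coupling lemma [2], the block sums can be replaced by independent copies outside an event of probability at most $n_k\beta(\lfloor n_k^{1/4}\rfloor-p)$. Burkholder's inequality bounds the third moment of each unnormalized block sum by $Cn_k^{3/4}$. Replacing the blocks one at a time by Gaussian vectors with the same covariance thus costs $O(n_k^{-1/4})$. Restoring the omitted part of the variance proves (4.5).

Smoothing indicators in (4.5) shows that, for every Borel set $E$,

$$\mathbb P\{\xi_k\in E\}\le\mathbb P\{\xi_k^*\in E'\}+O(n_k^{-1/8}),$$

where $E'$ is the $\eta/4$-neighbourhood of $E$ in the maximum norm. The same holds with $\xi_k$ and $\xi_k^*$ interchanged.

(i) The enlarged event places $Z_k/\sqrt{2\ln k}$ in a closed convex set at distance at least $d_k(u)$ from the origin. Such a set lies in a half-space at the same distance. The probability is therefore at most $k^{-d_k(u)^2}$.

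(ii) Let $E_k$ be the event in question. For a standard normal vector $Z$ and a symmetric set $S$ we have $\mathbb P\{Z\in z+S\}\ge e^{-|z|^2/2}\,\mathbb P\{Z\in S\}$. Apply this to the projection of $\sqrt{2\ln k}\,z_k$ on the span. Since $\xi_k^*\to0$ in probability, we obtain

$$\mathbb P(E_k)\ge\tfrac12k^{-\|z_k\|^2}-O(n_k^{-1/8})$$

for large $k$.

Choose an integer $R$ with $\kappa(1+\kappa)^R\ge3$. Then $\sum\mathbb P(E_k)$ diverges along some residue class modulo $R$. The event $E_k$ depends only on $X_t$ with $\kappa n_k-p<t\le n_k$. Hence, for large $k$,

$$\mathbb E\big|\mathbb P(E_k\mid\mathcal F_{n_{k-R}})-\mathbb P(E_k)\big|\le2\beta(n_{k-R}-p),$$

which is summable. Lévy's conditional Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 2.1.** Boundedness is part of Lemma 4.3. For a given $u$, we take $M\ge|u|+1$ and include $u$ in $\mathcal U$. The number $\eta$ is that of Lemma 4.4.

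By Lemma 4.1(ii), if $\kappa$ is small in terms of $M$ and $\delta$, then for large $k$

$$c_{2\delta}(u,r)\le c_\delta(u,r_k)\le c_{\delta/2}(u,r)\qquad(r_k\le r\le r_{k-1}).\tag{4.6}$$

The numbers $s_k=\ln(1/r_k)$ satisfy $s_k-s_{k-1}\to\frac12\ln(1+\kappa)$. Thus (4.6) lets us compare the integrals in (2.2) with the corresponding series over $k$.

*No other limit points.* Let $u\notin K_g$, and choose $\delta$ such that the integral with $c_{2\delta}$ converges. For small $\kappa$ we then have $\sum_kk^{-c_\delta(u,r_k)^2}<\infty$.

If $\|z\|\le2$, the function $J^{r_k}_z$ vanishes at 0, is positive for $|v|>M$, and is uniformly Lipschitz on $|v|\le M$. Its minimum over $\mathcal U$ is therefore within $O(\kappa)$ of its infimum. For small $\kappa$ this gives $d_k(u)\ge\min(2,c_\delta(u,r_k))$.

By Lemmas 4.4 and 4.5(i), almost surely $|\hat u_n-u|\le\kappa$ for only finitely many $n$. Countably many such neighbourhoods cover the complement of $K_g$.

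*Every point of $K_g$ is a limit point.* Let $u_0\in K_g\setminus\{0\}$, $t\in(\frac12,1)$, $u=tu_0$ and $\eta_0>0$. By Lemma 4.1(i),

$$\int^\infty s^{-c_\delta(u,e^{-s})^2/t^2}\,ds=\infty\qquad\text{for every }\delta>0.\tag{4.7}$$

Condition $\mathscr I$ provides $b>0$ such that $\|h^r_v-h^r_u\|^2\ge b$ for small $r$, $|v|\le M$ and $|v-u|\ge\eta_0$. Put $\chi=(1/t-1)/2$, and fix $\delta\le\min(\chi b/2,\ l^2|u|^2/9)$.

Let $z_k'$ attain $c_\delta(u,r_k)$. Lemma 4.1(i) gives $\|h^{r_k}_u\|\le3\|z'_k\|$. To break ties we move $z'_k$ towards $h^{r_k}_u$, a device from the theory of nearest points (Stechkin [13]):

$$z_k=(1-\chi)z'_k+\chi h^{r_k}_u .$$

Then $\|z_k\|\le(1+2\chi)\|z_k'\|=c_\delta(u,r_k)/t$. By (4.6) and (4.7), $\sum_kk^{-\|z_k\|^2}=\infty$ for small $\kappa$. Since $J$ is affine in $z$,

$$J^{r_k}_{z_k}(v)-J^{r_k}_{z_k}(u)\ge-\delta+\chi\|h^{r_k}_v-h^{r_k}_u\|^2\ge\chi b/2\qquad(v\in\mathcal U,\ |v-u|\ge\eta_0).$$

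Choose $\kappa\le\eta_0$ so small that also $3\eta<\chi b/2$. By Lemmas 4.4 and 4.5(ii), for infinitely many $k$ the point $v\in\mathcal U$ nearest to $\hat u_{n_k}$ satisfies $J^{r_k}_{z_k}(v)\le J^{r_k}_{z_k}(u)+3\eta$. For these $k$ we have $|\hat u_{n_k}-u|\le2\eta_0$.

Thus $u$ is almost surely a limit point. Countably many such $u$ are dense in $K_g$, and the set of limit points is closed. □

**Proof of Theorem 2.2.** Theorem 2.1 and Lemma 4.1(iii) show that (a) implies (b).

Assume (b). Let $N$ be the gauge of $B$ and $\Lambda$ its Lipschitz constant. Let $W$ be the closure of the set of those $w\in K$ with $tw\notin K$ for all $t>1$. Then $K$ is the union of the segments $[0,w]$, $w\in W$. On $W$ we have $1\le N(w)\le2$, and hence $|w|\ge1/\Lambda$.

*Step 1: a model with one needle.* Fix $H\ge4\max(1,\Lambda)$ and put $\mu=2$. For $w\in W$ write $v=w+se/(6\Lambda)$ with $s\ge0$ and $|e|=1$. Then $N(v)\le N(w)+s/6$, and $|v|\ge1/(2\Lambda)$ if $s\le3$. Define $G_w:\mathbb R^q\to\mathbb R^q\times\mathbb R\times\mathbb R^q$ by

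$$G_w(v)=\begin{cases}\big(0,\ 2+Hs,\ s^\mu e\big),&0\le s\le1,\\[2pt] \big((s-1)Hv,\ 2+H,\ s^\mu e\big),&1\le s\le2,\\[2pt] \big(Hv,\ (3-s)(2+H),\ 2^\mu(3-s)e\big),&2\le s\le3,\\[2pt] \big(Hv,\ 0,\ 0\big),&s\ge3.\end{cases}$$

These maps are Lipschitz, uniformly in $w$, and depend continuously on $w$. They satisfy $G_w(0)=0$ and $|G_w(v)|\ge N(v)$.

Each $G_w$ is injective. The second component and the length of the third trace a simple plane arc as $s$ runs through $[0,3]$: their ratio is strictly monotone on $[0,2]$, and on $[2,3]$ the arc runs straight to the origin. So they determine $\min(s,3)$. The third component then determines $e$ for $0<s<3$, and the first determines $v$ for $s\ge3$.

We need two facts about nearest points in the range of $G_w$.

(A) *The point $G_w(w)=(0,2,0)$ is nearest to $z_0=(0,1,0)$.* Its distance from $z_0$ is 1. For $s\le2$ or $s\ge3$, the second component of $G_w(v)$ differs from 1 by at least 1. For $2\le s\le3$, the first component has length at least 2.

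(B) *If $G_w(v)$ is nearest to $z$, then $|z|\ge1$ for $v=w$, and $|z|\ge N(v)$ for $v\ne w$.* Since 0 is in the range, $|z|\ge|G_w(v)|/2$. This settles $v=w$. It also settles $s\ge1$, where $|G_w(v)|\ge2N(v)$. For $0<s<1$, the vector $z-G_w(v)$ is orthogonal to the tangent $T=(0,H,2se)$. Therefore

$$|z|\ge\frac{G_w(v)^\top T}{|T|}\ge(2+Hs)\Big(1-\frac{2s^2}{H^2}\Big)\ge2+(H-1)s\ge N(v).$$

*Step 2: needles at many scales.* Let $w^{(1)},w^{(2)},\dots$ be dense in $W$. Put $w_k=w^{(j)}$ when $k$ is an odd multiple of $2^{j-1}$, and let $\tau_k=1/k!$. For $k\ge k_0$, with $k_0$ large, the balls $|\theta/\tau_k-w_k|\le1/(2\Lambda)$ are disjoint. Define

$$G(\theta)=\tau_kG_{w_k}(\theta/\tau_k)\ \text{ on the $k$th ball},\qquad G(\theta)=(H\theta,0,0)\ \text{ elsewhere}.$$

Then $G$ is Lipschitz and $|G|\ge N$.

Since $\pi$ has a density, there is a vector $\phi$ of $2q+1$ bounded orthonormal functions in $L^2(\pi)$. Let $\Theta$ be the unit ball and

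$$g(x\mid\theta)=g_0(x)+G(\theta)^\top\phi(x).$$

Conditions $\mathscr L$ and $\mathscr I$(i) hold.

Because $\tau_{k+1}/\tau_k\to0$, every sequence $r_j\to0$ has a subsequence along which $G(r_j\,\cdot)/r_j$ converges locally uniformly. The limit is either $v\mapsto(Hv,0,0)$ or $v\mapsto tG_w(v/t)$ with $t>0$ and $w\in W$. All these limits are injective, so $\mathscr I$(ii) follows by compactness. By Theorem 2.1, it remains to prove that $K_g=K$.

*Step 3: $K_g\subset K$.* Let $u\in K_g$. In Lemma 4.1(iv), project $z_j$ on the span of $\phi$ and pass to a subsequence. We obtain a limit map and a vector $z$ with $|z|\le1$ such that the image of $u$ is nearest to $z$.

For the linear limit this gives $N(u)\le H|u|\le1$. For the limit $tG_w(\cdot/t)$, apply (B) to $u/t$ and $z/t$. Either $u=tw$ with $t\le1$, or $N(u)\le1$. In each case $u\in K$.

*Step 4: $K\subset K_g$.* Let $w=w^{(j)}$ and $\delta>0$. Along the arithmetic progression of those $k$ which are odd multiples of $2^{j-1}$, we have $G(\tau_k\,\cdot)/\tau_k\to G_w$ locally uniformly. By (A) and $|G|\ge N$, it follows that $c_{\delta/2}(w,\tau_k)\le1$ for large $k$ in this progression.

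By Lemma 4.1(ii), $c_\delta(w,e^{-s})\le1$ on an interval of fixed length around each of the points $s=\ln k!$. Since $\sum1/(k\ln k)$ diverges along every arithmetic progression, $w\in K_g$. As $K_g$ is closed and star-shaped, it contains $K$.

*Step 5: the two-sided bound.* Suppose that $K\subset\lambda B$ with $\lambda<2$. Take $\mu=1$, and enlarge $H$ so that $2(1+H^{-2})^{-1/2}\ge\lambda$. In (B) the tangent is now $(0,H,e)$, and

$$|z|\ge(2+Hs)(1+H^{-2})^{-1/2}\ge\lambda+s\ge N(v).$$

The other arguments are unchanged. It remains to bound $\Delta=|G_w(v)-G_w(v')|$ from below by a multiple of $|v-v'|$. Let $s\le s'$.

- If $s\ge2$, the first components give $\Delta\ge H|v-v'|$.
- If $s<2$ and $s'\le3$, the plane arc is a simple polygon, so $|s-s'|\le C\Delta$. The third components give $s|e-e'|\le2\Delta$. Hence $|v-v'|\le C\Delta$.
- If $s<2$ and $s'>3$, then $\Delta\ge\max(2,H|v'|-C)$, which suffices.

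Finally, let $\theta$ and $\theta'$ lie in different balls, with $|\theta|>|\theta'|$. For large $k_0$ we have $|G(\theta')|\le|G(\theta)|/2$, while $|G(\theta)|\ge N(\theta)$ and $|\theta-\theta'|\le2|\theta|$. This gives the bound for $G$. □

**Proof of Corollary 2.2.** By (4.1), the convergence $h^r_u\to\dot h_u$ is locally uniform in $u$. Injectivity of the limit then gives $\mathscr I$(ii). The gauge in Lemma 4.1 is $N(u)=\|\dot h_u\|$, so $\{\|\dot h_u\|\le1\}\subset K_g$.

Conversely, let $u\in K_g$, and let $z$ be a weak limit point of the $z_j$ in Lemma 4.1(iv). Then $\|z\|\le1$. Since $\dot h_{tu}=t\dot h_u$, the function $t\mapsto t^2\|\dot h_u\|^2-2t\langle z,\dot h_u\rangle$ on $(0,\infty)$ is minimal at $t=1$. Hence $\|\dot h_u\|^2=\langle z,\dot h_u\rangle\le\|\dot h_u\|$. □

**Proof of Corollary 2.1.** The quantity in question is $\limsup\|h^{a_n}_{\hat u_n}\|$. We again take $\eta$ from Lemma 4.4.

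If $v\in\mathcal U$ and $\|h^{r_k}_v\|\ge2+2\sqrt\eta$, comparison with $0\in\mathcal U$ gives $d_k(v)\ge1+\sqrt\eta/4$. By Lemmas 4.4 and 4.5(i), the upper limit is therefore at most $2+2\sqrt\eta+O(\kappa)$.

For the lower bound, choose $u_k$ with $\|h^{r_k}_{u_k}\|=1$, and put $z_k=h^{r_k}_{u_k}$. Then $|u_k|\le1/l$ and $J^{r_k}_{z_k}(v)=\|h^{r_k}_v-z_k\|^2-1$. By Lemmas 4.4 and 4.5(ii), infinitely often the net point $v$ nearest to $\hat u_{n_k}$ satisfies $\|h^{r_k}_v-z_k\|^2\le3\eta+L^2\kappa^2$. Letting $\kappa\to0$ proves both bounds.

Linear families attain the value 1, by Corollary 2.2. The construction above with $K=2B$ attains the value 2, because there $\|h^{a_n}_{\hat u_n}\|\ge N(\hat u_n)$. □

**Proof of Corollary 3.2.** Identify the span of the orthonormal functions $y_1,y_2$ with $\mathbb C$. Up to a rotation depending on $r$, we have $h^r_u=P(u):=ue^{i\omega\ln|u|}$. The map $P$ is Lipschitz and injective, so Theorem 2.1 applies.

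Let $0\ne u\in K_g$. By Lemma 4.1(iv), $P(u)$ is a nearest point of the spiral to some $z$ with $|z|\le1$. Then $z-P(u)$ is orthogonal to $P'(u)$, which forces $|z|\ge|u|/\sqrt{1+\omega^2}$.

Conversely, put $z=(1+i\omega)/(1+\omega^2)$ and $J(v)=v^2-2\operatorname{Re}(\bar zP(v))$. Then $J'(1)=0$ and $J(1)\le-\frac45$. We check that $v=1$ is a global minimizer.

- For $v\ge\frac13$ we have $J''(v)\ge2-2\omega/v\ge0$.
- For $|v|\le\frac13$ or $|v|\ge2$ we have $J(v)\ge v^2-2|v|\ge-\frac23$.
- For $-2\le v\le-\frac13$ we have $J(v)=v^2+2|vz|\cos(\omega\ln|v|-\arctan\omega)>0$.

So $P(1)$ is nearest to $z$. By self-similarity, $c_\delta(u,r)\le|u|/\sqrt{1+\omega^2}$ for all $u$. The integrals in (2.2) therefore diverge when $|u|\le\sqrt{1+\omega^2}$. □
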